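\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage{dsfont,amsthm}

\newcommand{\N}{{\mathds N}}
\newcommand{\Z}{{\mathds Z}}
\newcommand{\R}{{\mathds R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{The Critical Block Length for the Bootstrap of Means and $U$-Statistics of Intermittent Chaotic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual consistency theorems for the block bootstrap exclude intermittent systems such as the stadium billiard. We study the nonoverlapping block bootstrap with block lengths $n^\epsilon\le p\le n^{1-\epsilon}$ for a class of bounded processes which contains the H\"older observables of Young towers with return time tails $O(x^{-2})$. The bootstrap is weakly consistent on the whole class if $p/\sqrt n\to\infty$. This condition is necessary already for the horizontal coordinate in the stadium, which obeys the ordinary central limit theorem. If the central limit theorem needs the normalization $\sqrt{n\log n}$, the block length $n^\beta$ recovers the fraction $\min(2\beta,1)$ of the limit variance, and $\beta=1/2$ is the only exponent giving strong consistency. With clipped block sums and suitable block lengths, the bootstrap is strongly consistent on the whole class. The results extend to $U$-statistics with bounded kernels satisfying a variation condition.
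\end{abstract}

\noindent {\itshape keywords:} intermittency, Young towers, nonstandard central limit theorem, $U$-statistics, block bootstrap

\section{Introduction}

\subsection{Intermittent Processes}

Many chaotic systems alternate between irregular motion and long, almost regular episodes. A particle in a stadium, for instance, can bounce between the two parallel walls for a long time. The correlations of such data may decay as slowly as $1/n$, which rules out the usual summability conditions on mixing coefficients. Fast mixing reappears when time is counted in excursions from a suitable set.

\begin{definition}
Let $(Z_j)_{j\in\Z}$ be stationary under a probability measure $Q$, and let $\F_a^b=\sigma(Z_a,\ldots,Z_b)$. The $\psi$-mixing coefficient $\psi(l)$ is the smallest number with
\[
|Q(A\cap B)-Q(A)Q(B)|\le\psi(l)Q(A)Q(B)\qquad\text{for all }A\in\F_{-\infty}^0,\ B\in\F_l^\infty .
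\]
\end{definition}

\begin{definition}\label{def:int}
Let $(Z_j)_{j\in\Z}$ be as above, with a countable state space. The $j$-th excursion has length $R_j=r(Z_j)\in\{1,2,\ldots\}$ and consists of the values $\xi_{j,i}=g_i((Z_{j+l})_{l\in\Z})$, $0\le i<R_j$, which lie in a compact cube $\mathcal X\subset\R^d$. Assume that for some $C<\infty$, $\rho<1$ and all $l\ge1$, $x>0$
\[
\psi(l)\le C\rho^l,\qquad E_Q\sum_{i<R_0}\left|\xi_{0,i}-E_Q(\xi_{0,i}|\F_{-l}^l)\right|\le C\rho^l,\qquad Q(R_0>x)\le Cx^{-2}.
\]
Put $t_j=R_0+\ldots+R_{j-1}$ and concatenate the excursions by setting $x_{t_j+i}=\xi_{j,i}$. With $\bar R=E_QR_0$, choose a starting point $u\ge0$ according to
\[
P(A\times\{u\})=Q(A\cap\{R_0>u\})/\bar R .
\]
The sequence $X_i=x_{u+i}$, $i\in\N$, is called an intermittent process.
\end{definition}

Under $P$ this sequence is stationary, and its marginal distribution $\mu$ satisfies
\begin{equation}\label{kac}
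\bar R\int f\,d\mu=E_Q\sum_{i<R_0}f(\xi_{0,i}).
\end{equation}
The second assumption is $L^1$ near epoch dependence in excursion time. The third is only an upper bound, so rapidly mixing processes are included.

\begin{example}
Young towers: Let $\tau$ be a map modelled by a tower in the sense of Young \cite{you1,you2}, and let $Z_j$ be the partition element visited at the $j$-th return to the base (in the natural extension). The quotient of the return map is Gibbs--Markov, so $(Z_j)$ is exponentially $\psi$-mixing, see Aaronson and Denker \cite{aade}. Two base points whose itineraries agree on $[-l,l]$ stay within distance $C\rho^l$ until their next return. Hence $X_i=f\circ\tau^i$ is an intermittent process for every bounded H\"older function $f$, provided the return time has tails $O(x^{-2})$. The tails are exponential for dispersing billiards with finite horizon \cite{you1} and for H\'enon maps with Benedicks--Carleson parameters \cite{beyo}.
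\end{example}

\begin{example}\label{exa:lsv}
Maps with a neutral fixed point: Let $\tau(x)=x(1+2^\gamma x^\gamma)$ on $[0,\frac12]$ and $\tau(x)=2x-1$ on $(\frac12,1]$, where $0<\gamma<1$. The tails are of order $x^{-1/\gamma}$ \cite{you2}, so all $\gamma\le\frac12$ are covered. Let $f$ be H\"older with $f(0)\ne EX_1$. For $\gamma=\frac12$, the centered sums divided by $\sqrt{n\log n}$ have a nondegenerate normal limit. For $\gamma>\frac12$, the limit law is stable and not normal. See Gou\"ezel \cite{goue}.
\end{example}

\begin{example}\label{exa:sta}
Billiards: The collision maps of the Bunimovich stadium and of dispersing billiards with cusps have towers with tails $O(x^{-2})$, see Chernov and Zhang \cite{chzh}. For a H\"older observable $f$ of the stadium, let $I$ be the average of $f-EX_1$ over the perpendicular collisions with the flat walls. B\'alint and Gou\"ezel \cite{bago} proved the central limit theorem with normalization $\sqrt{n\log n}$ and positive variance if $I\neq0$, and with normalization $\sqrt n$ if $I=0$. The cosine of the angle of reflection is of the first kind. The horizontal coordinate, measured from the center parallel to the flat walls, is of the second kind. For cusps see \cite{bcd1}, and for functional limit theorems see \cite{lmm}.
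\end{example}

\subsection{$U$-Statistics}

Nonlinear characteristics of an invariant measure are often estimated by averaging over pairs of observations. For a symmetric measurable kernel $h:\mathcal X^2\to\R$, let
\[
U_n(h)=\frac{2}{n(n-1)}\sum_{1\le i<j\le n}h(X_i,X_j).
\]
Take $X,Y$ independent with law $\mu$, and put $\theta=Eh(X,Y)$, $h_1(x)=Eh(x,Y)-\theta$ and $h_2(x,y)=h(x,y)-h_1(x)-h_1(y)-\theta$. Hoeffding's decomposition \cite{hoef} reads
\[
U_n(h)=\theta+\frac2n\sum_{i=1}^nh_1(X_i)+U_n(h_2).
\]
We use a continuity condition of the type introduced by Denker and Keller \cite{denk}.

\begin{definition}
The kernel $h$ satisfies the variation condition if, for some $\alpha>0$ and all $s>0$,
\[
E\sup\left\{|h(x,y)-h(X,Y)|:\ |x-X|+|y-Y|<s\right\}\le Cs^\alpha .
\]
\end{definition}

This holds for H\"older kernels, such as those of the sample variance and of Gini's mean difference. It holds for the Grassberger--Procaccia kernel $\ind{|x-y|\le r}$ if the distribution function of $|X-Y|$ is H\"older continuous at $r$. Central limit theorems for $U$-statistics under faster mixing are given in \cite{denk,boro,dehl}.

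\subsection{Block Bootstrap}

The block bootstrap for the mean of strongly mixing data was studied by Shao and Yu \cite{shao}, Radulovi\'c \cite{radu} and Peligrad \cite{peli}. Under near epoch dependence, weak consistency was proved by Gon\c{c}alves and White \cite{gonc} and under weaker conditions by Calhoun \cite{calh}. Tewes, Politis and Nordman \cite{tewe} give general criteria in terms of subsampling. Our starting point is the paper of Sharipov and Wendler \cite{shwe}, who obtained strong consistency for means and $U$-statistics of near epoch dependent sequences, in particular for uniformly expanding maps. Their assumptions imply summable correlations, and their block length has to be constant between consecutive powers of two. Fernando and Zou \cite{fezo} developed a different bootstrap for expanding maps, which iterates an estimate of the map.

Consistency proofs usually rest on the fact that the variance of a normalized block sum tends to the variance of the limit law. Under intermittency this can fail: for billiards with cusps, the second moment tends to twice the limit variance \cite{bcd2}. Two related obstructions are known. The block bootstrap misses the correct scale under Gaussian-subordinated long range dependence (Lahiri \cite{lahi}), and Efron's bootstrap is not strongly consistent for independent data with infinite variance (Athreya \cite{athr}, Gin\'e and Zinn \cite{gizi}). We know of no earlier result on the block bootstrap for the systems of Example \ref{exa:sta}, or for $\gamma=\frac12$ in Example \ref{exa:lsv}.

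We use the nonoverlapping blocks of Carlstein \cite{carl}. For a block length $p=p(n)$ let $k=\lfloor n/p\rfloor$ and
\[
B_a=\{(a-1)p+1,\ldots,ap\},\qquad S_a=\sum_{i\in B_a}X_i,\qquad \bar S=\frac1k\sum_{a=1}^kS_a .
\]
Draw $a_1^*,\ldots,a_k^*$ independently and uniformly from $\{1,\ldots,k\}$, and join the corresponding blocks to a sample $X_1^*,\ldots,X_{kp}^*$. Stars on $P$, $E$ and $\Var$ indicate conditioning on the data. The bootstrap version of $\sqrt n(\bar X_n-EX_1)$ and its variance are
\[
T_n^*=\frac1{\sqrt{kp}}\sum_{i=1}^k(S_{a_i^*}-\bar S),\qquad V_n=\Var^*T_n^*=\frac1{kp}\sum_{a=1}^k(S_a-\bar S)^2 .
\]

The first aim of this paper is to find the block lengths of polynomial size for which this method is valid for intermittent data (Theorems \ref{th1} to \ref{th3}). The critical scale is $\sqrt n$, because a sample contains excursions of length up to about $\sqrt n$, while a block preserves only those of length up to $p$. The second aim is a modification that is strongly consistent for all intermittent processes (Theorem \ref{th4}), and the third is the extension to $U$-statistics (Theorem \ref{th5}). The main tool is an almost sure formula for $V_n$ that is uniform in the block length (Proposition \ref{pro:main}).

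\section{Main Results}

Throughout, $C$ and $c$ are positive constants whose values may change, and $\Phi$ is the standard normal distribution function. We fix an arbitrary $0<\epsilon<\frac12$ and consider only block lengths which, for large $n$, satisfy
\begin{equation}\label{adm}
n^\epsilon\le p\le n^{1-\epsilon}.
\end{equation}
They are deterministic unless stated otherwise.

\subsection{Bootstrap for the sample mean}

By Lemma \ref{lem:clt} below, every real-valued intermittent process satisfies
\begin{equation}\label{clt}
\sqrt{n/c_n}\,(\bar X_n-EX_1)\to N(0,\sigma^2)\quad\text{in distribution},
\end{equation}
where either $c_n=1$ and $\sigma\ge0$, or $c_n\to\infty$ and $\sigma>0$. We call the bootstrap \emph{weakly consistent} if the conditional law of $T_n^*/\sqrt{c_n}$ converges to $N(0,\sigma^2)$ in probability, and \emph{strongly consistent} if it does so almost surely. For $\sigma>0$ this means that
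\[
\sup_{x\in\R}\left|P^*(T_n^*\le x)-P\left(\sqrt n(\bar X_n-EX_1)\le x\right)\right|\to0
\]
in probability or almost surely, so $c_n$ need not be known to the statistician.

\begin{theorem}\label{th1}
Let $(X_n)_{n\in\N}$ be a real-valued intermittent process and assume (\ref{adm}).
\begin{enumerate}
\item If $p/\sqrt n\to\infty$, the bootstrap is weakly consistent.
\item If $E_QR_0^2<\infty$, the bootstrap is strongly consistent for every choice of block lengths, even if they depend on the data.
\end{enumerate}
\end{theorem}

The next theorem treats the normalization that is typical for the stadium.

\begin{theorem}\label{th2}
Let $(X_n)_{n\in\N}$ be a real-valued intermittent process for which (\ref{clt}) holds with $c_n=\log n$ and $\sigma>0$, and assume (\ref{adm}).
\begin{enumerate}
\item With the maximum taken over all $p$ satisfying (\ref{adm}),
\[
\max_p\,\sup_{x\in\R}\left|P^*\left(T_n^*\le x\sigma\sqrt{\log\min(p^2,n)}\right)-\Phi(x)\right|\to0\quad\text{in probability}.
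\]
In particular, the bootstrap is weakly consistent if and only if
\begin{equation}\label{low}
\liminf_{n\to\infty}\frac{\log p(n)}{\log n}\ge\frac12 .
\end{equation}
\item Suppose that $p(n)/\sqrt n$ lies between two positive multiples of a monotone sequence. Then the bootstrap is strongly consistent if and only if (\ref{low}) holds and
\begin{equation}\label{ser}
\sum_{n=2}^\infty\left(\frac{p(n)}{n\log n}\right)^2<\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
For $p\sim n^\beta$ with $\beta<\frac12$, a two-sided bootstrap interval of nominal level $2\Phi(z)-1$ has limiting coverage $2\Phi(z\sqrt{2\beta})-1$. With the customary orders $n^{1/3}$ and $n^{1/4}$ \cite{hhj}, a nominal $95\%$ becomes about $89\%$ and $83\%$. The only exponent giving strong consistency is $\beta=\frac12$, and $p\sim\sqrt n(\log n)^b$ gives it exactly for $b<\frac12$. For independent data, strong consistency under a nonstandard normalization is impossible \cite{gizi}. It occurs here because cutting the longest excursions into blocks reduces their influence.
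\end{remark}

Short blocks can fail even when the ordinary central limit theorem holds. To describe the almost sure behavior in this case, we also consider the dyadically constant block length
\begin{equation}\label{dya}
p(n)=\lfloor2^{l\beta}\rfloor\quad\text{for }2^l<n\le2^{l+1},\qquad\text{where }\tfrac12<\beta<1 .
\end{equation}

\begin{theorem}\label{th3}
Let $(X_n)_{n\in\N}$ be a real-valued intermittent process for which (\ref{clt}) holds with $c_n=1$. Assume (\ref{adm}) and that, for some $c>0$ and all large $n$,
\begin{equation}\label{bal}
P(|\bar X_n-EX_1|>c)\ge c/n .
\end{equation}
\begin{enumerate}
\item The bootstrap is weakly consistent if and only if $p/\sqrt n\to\infty$.
\item It is strongly consistent for the block length (\ref{dya}).
\item There is no $0<\beta<1$ for which it is strongly consistent with $p(n)=\lfloor n^\beta\rfloor$.
\end{enumerate}
\end{theorem}

\begin{remark}
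Theorem \ref{th3} applies to the horizontal coordinate in the stadium. Let the flat walls lie over $[-\ell,\ell]$. An orbit starting over $[\ell/4,\ell/2]$ at an angle of at most $c/n$ to the normal stays over $[\ell/8,\ell]$ for $n$ collisions, and these initial values have measure of order $1/n$. This proves (\ref{bal}). Thus, in the range (\ref{adm}), the bootstrap is weakly consistent for all H\"older observables of the stadium if and only if $p/\sqrt n\to\infty$. Parts 2 and 3 show that the dyadic condition, which enters \cite{shwe} through the method of proof, can decide whether strong consistency holds.
\end{remark}

The block length (\ref{dya}) violates (\ref{ser}), so it is not strongly consistent in the setting of Theorem \ref{th2}. This can be repaired by limiting the extreme blocks. For the role of extremes in the bootstrap of independent data, see Deheuvels, Mason and Shorack \cite{dms}.

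\begin{theorem}\label{th4}
Let $p$ be given by (\ref{dya}), put $y_a=\max(-\sqrt n,\min(S_a-\bar S,\sqrt n))$ and let $\bar y$ be the mean of $y_1,\ldots,y_k$. If $T_n^*$ is replaced by $(kp)^{-1/2}\sum_{i=1}^k(y_{a_i^*}-\bar y)$, the bootstrap is strongly consistent for every real-valued intermittent process.
\end{theorem}

\subsection{Bootstrap for $U$-Statistics}

Let $U_n^*(h)$ be the $U$-statistic of the sample $X_1^*,\ldots,X^*_{kp}$.

\begin{theorem}\label{th5}
Let $(X_n)_{n\in\N}$ be an intermittent process and $h$ a bounded kernel satisfying the variation condition. Then $(2h_1(X_n))_{n\in\N}$ is an intermittent process. If their assumptions are imposed on this process, (\ref{clt}) and Theorems \ref{th1} to \ref{th3} hold with
\[
\sqrt n\,(U_n(h)-\theta)\qquad\text{and}\qquad\sqrt{kp}\,\left(U_n^*(h)-E^*U_n^*(h)\right)
\]
in place of $\sqrt n(\bar X_n-EX_1)$ and $T_n^*$. Theorem \ref{th4} holds for $\sqrt n(U_n(h)-\theta)$ if $S_a$ is replaced by $\hat S_a=\frac2{kp}\sum_{i\in B_a}\sum_{j=1}^{kp}h(X_i,X_j)$.
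\end{theorem}

\section{Preliminary results}

From now on we fix $u\ge0$, put $X_i=x_{u+i}$, work under $Q$ and write $E=E_Q$. If a sequence converges almost surely or in probability under $Q$ for every $u$, it does so under $P$. Conversely, convergence under $P$ implies convergence under $Q$ for $u=0$.

Let $m=\lceil\log^2n\rceil$ and $\F_j=\F_{-\infty}^j$. Excursion indices range over $0\le j\le2n$, which covers the sample for large $n$. A quantity is \emph{negligible} if it is $O(n^{-C})$ for every $C$; an example is $\rho^m$. We write $A\prec B$ or $A=O_\prec(B)$ if, for every $\eta>0$, almost surely $|A|\le n^\eta B$ for all large $n$, simultaneously for all $p$ in (\ref{adm}) and all other parameters involved.

\subsection{Inequalities and the Central Limit Theorem for Partial Sums}

Since $\psi(1)<\infty$, every $\F_{j+1}^\infty$-measurable $Y\ge0$ satisfies
\begin{equation}\label{psi}
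E(Y|\F_j)\le C\,EY .
\end{equation}
For $R=R_0$, $1\le x\le y$ and $s=3,4$, the tail bound gives
\begin{equation}\label{mom}
ER\ind{R>x}\le\frac Cx,\qquad ER^2\ind{x\le R\le y}\le C\left(1+\log\frac yx\right),\qquad ER^s\ind{R\le x}\le Cx^{s-2}.
\end{equation}

\begin{lemma}[Freedman \cite{free}, Bercu and Touati \cite{beto}]\label{lem:exp}
\leavevmode
\begin{enumerate}
\item If $Y_j\in[0,B]$ are adapted and $\sum_jE(Y_j|\F_{j-1})\le\lambda$ a.s., then $Q(\sum_jY_j\ge y)\le(e\lambda/y)^{y/B}$ for $y\ge\lambda$.
\item If $(\Delta_j,\mathcal G_j)$ is a finite sequence of square integrable martingale differences, then
\[
Q\Big(\Big|\sum_j\Delta_j\Big|\ge x,\ \sum_j\left(\Delta_j^2+E(\Delta_j^2|\mathcal G_{j-1})\right)\le y\Big)\le2e^{-x^2/(2y)} .
\]
\end{enumerate}
\end{lemma}

Excursion $j$ occupies the times $\Lambda_j=[t_j,t_{j+1})$. For $0\le a\le k$, let $\nu_a$ be the index of the excursion that contains the cut point $u+ap$. Put
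\[
\mathcal C=\{\nu_0,\ldots,\nu_k\},\qquad\mathcal B=\{j+i:\ j\in\mathcal C,\ 0\le i\le3m\}.
\]

\begin{lemma}\label{lem:size}
Uniformly in $1\le q\le2n$ and $x\ge1$,
\[
\sum_jR_j^2\prec n,\qquad\sum_{0<|i-j|\le q}R_i^2R_j^2\prec nq,\qquad\#\{j\in\mathcal B:R_j>x\}\prec\frac kx+1 .
\]
Moreover, for $M\ge1$,
\begin{equation}\label{cut}
E\sum_{j\in\mathcal C}R_j^2\ind{R_j\le M}\le CkM .
\end{equation}
\end{lemma}

\begin{proof}
As $ER<\infty$, almost surely $\max_jR_j\le n$ for large $n$. After truncation at $n$, the first two sums have expectations at most $Cn\log n$ and $Cnq\log^2n$, by (\ref{psi}) and (\ref{mom}). Markov's inequality and the Borel--Cantelli lemma give the bounds when $n$ and $q$ are powers of two, and monotonicity gives them in general.

Let $d_j$ be the distance from $t_j$ to the first cut point at or after $t_j$, with $d_j=\infty$ if there is none. It is $\F_{j-1}$-measurable, and $j\in\mathcal C$ means $R_j>d_j$. Each finite value of $d_j$ occurs at most $k+1$ times. Therefore
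\[
\sum_jQ(j\in\mathcal C,\,R_j>x\,|\,\F_{j-1})\le Ck\sum_{i\ge0}\max(x,i)^{-2}\le Ck/x .
\]
Integration over $x$ yields (\ref{cut}). The event that one of $j-3m,\ldots,j-1$ lies in $\mathcal C$ belongs to $\F_{j-1}$ and occurs for at most $3m(k+1)$ indices. So the corresponding sum for $\mathcal B$ is at most $Cmk/x$. The third bound follows from part 1 of Lemma \ref{lem:exp} and a union bound over $p$ and the integers $x\le n$.
\end{proof}

\begin{lemma}\label{lem:pz}
Let $\Omega_j\subset\{R_j>z_j\}$ be events indexed by a finite set $J$. Suppose that $\lambda=\sum_Jz_j^{-2}\ge c$ and $\sum_JQ(\Omega_j)\ge c\lambda$. Then at least $c\lambda/2$ of the events occur with probability at least $c'$, where $c'>0$ depends only on $c$ and the process. If the assumptions hold for increasing sets $J$ with $\lambda\to\infty$, then infinitely many $\Omega_j$ occur with positive probability.
\end{lemma}

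\begin{proof}
By (\ref{psi}), the number of events that occur has second moment at most $C(\lambda+\lambda^2)$. Apply the Paley--Zygmund inequality.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $m\le l\le4m$, let $W_j=(Z_{j-l},\ldots,Z_{j+l})$ and let $\pi$ be the law of $W_0$. Let $\phi_j(\cdot)$ be $\F_{j-2l}$-measurable random functions bounded by $n^C$. Outside an event of negligible probability,
\[
\Big|\sum_j\left(\phi_j(W_j)-\pi\phi_j\right)\Big|\le C\log^3n\,\Big(1+\sum_j\left(\phi_j(W_j)^2+\pi\phi_j^2\right)\Big)^{1/2}.
\]
Hence, almost surely for large $n$, this holds simultaneously for any $n^C$ given sequences $(\phi_j)$.
\end{lemma}

\begin{proof}
Given $\F_{j-2l}$, the law of $W_j$ has a density with respect to $\pi$ that differs from $1$ by at most $\psi(l)$. So $\Delta_j=\phi_j(W_j)-E(\phi_j(W_j)|\F_{j-2l})$ differs negligibly from $\phi_j(W_j)-\pi\phi_j$, and
\[
\Delta_j^2+E(\Delta_j^2|\F_{j-2l})\le C\left(\phi_j(W_j)^2+\pi\phi_j^2\right).
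\]
Along each residue class modulo $3l$, the $\Delta_j$ are martingale differences. Apply part 2 of Lemma \ref{lem:exp} to each class, with $x=\sqrt y\log n$ and $y$ running through the $O(\log n)$ relevant values $1,2,4,\ldots$.
\end{proof}

Let $\tilde\xi_{j,i}=E(\xi_{j,i}|\F_{j-m}^{j+m})$ and $\tilde F_j(f)=\ind{R_j\le n}\sum_{i<R_j}f(\tilde\xi_{j,i})$. By Markov's inequality, $\sum_j\sum_{i<R_j}|\xi_{j,i}-\tilde\xi_{j,i}|$ is negligible outside an event of negligible probability. We may therefore pass freely between $\xi$ and $\tilde\xi$ in functions with Lipschitz constant at most $n^C$. For an interval $I\subset[0,t_{2n+1})$ put
\[
w(I)=\Big(\sum_j|I\cap\Lambda_j|^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:lin}
Let $f_j$ be $\F_{j-2m}$-measurable random functions on $\mathcal X$ with $\int f_j\,d\mu=0$, whose sup norms and Lipschitz constants are at most $n^C$. Then
\begin{equation}\label{pred}
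\sum_j\tilde F_j(f_j)\prec\Big(1+\sum_j\|f_j\|_\infty^2R_j^2\Big)^{1/2}.
\end{equation}
If $f$ is such a function, nonrandom and bounded by $C$, then uniformly over intervals $I$
\begin{equation}\label{lin}
\sum_{t\in I}f(x_t)\prec w(I).
\end{equation}
Both bounds hold simultaneously for $n^C$ choices of the functions. Furthermore,
\begin{equation}\label{time}
t_j=j\bar R+O_\prec(\sqrt n),\qquad\nu_k=n/\bar R+O_\prec(n^{1-\epsilon}).
\end{equation}
\end{lemma}

\begin{proof}
For a fixed centered $f$, (\ref{kac}) and (\ref{mom}) give $|E\tilde F_j(f)|\le C\|f\|_\infty/n$ up to a negligible term. Also $E\tilde F_j(f)^2\le C\|f\|_\infty^2\log n$ and $|\tilde F_j(f)|\le\|f\|_\infty R_j$. So (\ref{pred}) follows from Lemma \ref{lem:mart} with $l=m$. For (\ref{lin}), take $f_j=f\ind{j\in J}$ for all intervals of indices $J$, and bound the at most two incomplete excursions in $I$ trivially. For (\ref{time}), apply Lemma \ref{lem:mart} to the partial sums of $R_j\ind{R_j\le n}$ and use $0\le n-kp<p$.
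\end{proof}

Whenever the process is real-valued, we assume that $\mu$ has mean zero and put
\[
F_j=\sum_{i<R_j}\xi_{j,i},\qquad F_j^M=F_j\ind{R_j\le M},\qquad\tilde F_j=\tilde F_j(\mathrm{id}).
\]
Then $EF_j=0$ and $|F_j|\le CR_j$. There is $\rho_1<1$ such that
\begin{equation}\label{cov}
|\Cov(F_0^M,F_r^M)|\le C\rho_1^r\qquad\text{for all }r\ge1,\ M\le\infty .
\end{equation}
Indeed, let $l=\lfloor r/3\rfloor$ and $F_j'=E(F_j^M|\F_{j-l}^{j+l})$. Then $|\Cov(F_0',F_r')|\le C\psi(r-2l)$. Distinguishing $R_r\le K$ from $R_r>K$ and using (\ref{psi}), we get $E|F_0^M-F_0'|R_r\le C(K\rho^l+1/K)$, and likewise with $0$ and $r$ exchanged. The choice $K=\rho^{-l/2}$ proves (\ref{cov}). We can thus define
\[
\kappa=\frac2{\bar R}\sum_{r\ge1}EF_0F_r,\qquad v(x)=\kappa+\frac1{\bar R}EF_0^2\ind{R_0\le x}.
\]

We also need a variance bound for squares. Let $G_j=(F_j^M)^2$ with $M\le n$, or $G_j=\min(F_j^2,n)$. The covariances at lags $1\le r<3m$ are $O(\log^2n)$ by (\ref{psi}) and (\ref{mom}). At larger lags they are negligible, as one sees by replacing $\xi$ with $\tilde\xi$. Hence
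\begin{equation}\label{varsq}
\Var\sum_{j=1}^NG_j\le N\left(EG_0^2+C\log^4n\right)\qquad\text{for }N\le2n .
\end{equation}

For the examples in the introduction, the following central limit theorem is known \cite{goue,bago,bcd1}. We prove it in order to express the normalization through $v$.

\begin{lemma}\label{lem:clt}
Under $P$, (\ref{clt}) holds with $c_n=1$, $\sigma^2=v(\infty)$ if $EF_0^2<\infty$, and with $c_n=v(\sqrt n)$, $\sigma^2=1$ otherwise. For fixed $K\ge1$ and $M=K\sqrt n$,
\begin{equation}\label{lya}
v(M)/c_n\to\sigma^2,\qquad E(F_0^M)^4=o(nc_n^2).
\end{equation}
\end{lemma}

\begin{proof}
Line (\ref{lya}) follows from (\ref{mom}) if $c_n\to\infty$, and from dominated convergence if $EF_0^2<\infty$. Let $N=\lfloor n/\bar R\rfloor$. By (\ref{lin}) and (\ref{time}),
\[
\sum_{i=1}^nX_i-\sum_{j=1}^NF_j\prec\Big(\sum_{|j-N|\le n^{2/3}}R_j^2\Big)^{1/2}.
\]
By stationarity and Lemma \ref{lem:size}, the right side is $o(n^{2/5})$ in probability. Outside an event of probability $C/K^2$ we have $F_j=F_j^M$ for all $j$, and $N|EF_0^M|\le C\sqrt n/K$. As $K$ is arbitrary, it suffices to treat $\sum_{j=1}^N(F_j^M-EF_j^M)$.

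Divide the indices into groups of length $q=\lfloor n^{1/10}\rfloor$, each preceded by a gap of length $3m$. By (\ref{cov}) and (\ref{mom}), the gaps and the last incomplete group contribute variance $o(n)$. After replacing $\xi$ by $\tilde\xi$, the joint law of $Z_0$ and the centered group sums $Y_i$ is negligibly close in total variation to the product of its marginals. By (\ref{cov}) and dominated convergence, $\Var Y_1=q(\bar Rv(M)+o(1))$. Expanding the fourth power and using (\ref{psi}) and (\ref{mom}) for the mixed terms, we obtain
\[
EY_1^4\le CqE(F_0^M)^4+Cq^4M=o(qnc_n^2).
\]
Lyapunov's theorem, or Chebyshev's inequality if $\sigma=0$, gives the limit under $Q(\cdot\,|R_0>u)$ for every possible $u$, and hence under $P$.
\end{proof}

\subsection{An Inequality for $U$-Statistics}

\begin{lemma}\label{lem:u}
Let $h$ be bounded and satisfy the variation condition. Then $(h_1(X_n))_{n\in\N}$ is an intermittent process, and uniformly over intervals $I,I'\subset(u,u+n]$,
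\[
\sum_{s\in I}\sum_{t\in I'}h_2(x_s,x_t)\prec w(I)w(I').
\]
\end{lemma}

\begin{proof}
First let $h$ be bounded by $C$ with Lipschitz constant at most $n^C$; it may depend on $n$. Applying (\ref{lin}) to $h_2(\cdot,y)$ for $y$ in a net of polynomial size, we get
\begin{equation}\label{unif}
\sup_{y\in\mathcal X}\Big|\sum_{s\in I}h_2(x_s,y)\Big|\prec w(I).
\end{equation}
This bounds the contribution of the incomplete excursions in $I$ and $I'$. So let $I$ and $I'$ consist of the complete excursions with indices in $J$ and $J'$. The pairs $(i,j)\in J\times J'$ with $|i-j|<3m$ contribute at most $C\sum R_iR_j\le Cm\,w(I)w(I')$. For the pairs with $i\le j-3m$, use (\ref{pred}) with
\[
f_j(y)=\ind{j\in J'}\sum_{i\in J,\ i\le j-3m}\tilde F_i(h_2(\cdot,y)).
\]
These functions are centered and $\F_{j-2m}$-measurable, and $\|f_j\|_\infty\prec w(I)$ by (\ref{unif}). The pairs with $j\le i-3m$ are treated symmetrically.

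For general $h$ and $\delta>0$, define
\[
h^+(x,y)=\sup_{x',y'}\left\{h(x',y')-2\|h\|_\infty(|x-x'|+|y-y'|)/\delta\right\}
\]
and $h^-=-(-h)^+$. These kernels are bounded by $\|h\|_\infty$, have Lipschitz constant $C/\delta$ and satisfy $h^-\le h\le h^+$. By the variation condition, $e(x)=\int(h^+-h^-)(x,y)\,d\mu(y)$ has integral at most $C\delta^\alpha$. Moreover,
\[
h_2^-(x,y)-e(x)-e(y)\le h_2(x,y)\le h_2^+(x,y)+e(x)+e(y).
\]
For $\delta=n^{-5/\alpha}$, (\ref{kac}) and the Borel--Cantelli lemma give $\sum_{i\le n}e(X_i)\le n^{-2}$ eventually. So the inequality for $h^\pm$ implies it for $h$.

Finally, approximate $h_1(\xi_{0,i})$ by $h_1^+(E(\xi_{0,i}|\F_{-l}^l))$. The expected error, summed over $i<R_0$, is at most $C(\delta^\alpha+\rho^l/\delta)$, and the error of the conditional expectation is at most twice as large. With $\delta=\rho^{l/2}$ this verifies Definition \ref{def:int}.
\end{proof}

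\subsection{General Propositions for the Bootstrap of Intermittent Processes}

Let the process be real-valued. The cut points divide the excursions into pieces. Put
\[
F_{j,a}=\sum_{t\in\Lambda_j\cap(u+B_a)}x_t,\qquad D_j=\sum_{a=1}^kF_{j,a}^2 .
\]
Then $S_a=\sum_jF_{j,a}$ and $D_j\le CR_j\min(R_j,p)$. If $\nu_0<j<\nu_k$ and $j\notin\mathcal C$, then $D_j=F_j^2$.

\begin{proposition}\label{pro:main}
Almost surely, uniformly over all $p$ satisfying (\ref{adm}),
\begin{equation}\label{main}
V_n=\kappa+\frac1n\sum_jD_j+o(1),\qquad\max_a(S_a-\bar S)^2\le2\max_jD_j+o(n).
\end{equation}
Moreover, if $j(a)$ is the excursion with the longest piece in block $a$, then
\begin{equation}\label{dom}
|S_a-F_{j(a),a}|+\max_{j\ne j(a)}|F_{j,a}|\prec(np)^{1/4}.
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{lin}) and Lemma \ref{lem:size} we have $k\bar S\prec\sqrt n$, so $k\bar S^2\prec p$. Let $r_j$ be the lengths of the pieces in block $a$. As $r_j\le r_{j(a)}$,
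\[
\Big(\sum_{j\ne j(a)}r_j^2\Big)^2\le\sum_{i\ne j}r_i^2r_j^2\prec np .
\]
Together with (\ref{lin}), applied on both sides of the longest piece, this proves (\ref{dom}) and the second part of (\ref{main}). Since $\sum_jD_j\prec n$ and $kp=n+O(n^{1-\epsilon})$, it remains to show that
\begin{equation}\label{off}
\sum_a\sum_{i<j}F_{i,a}F_{j,a}=\kappa n/2+o(n).
\end{equation}
Only blocks with $\nu_{a-1}<\nu_a$ contribute, and we restrict $a$ to these. Note that $\nu_a-\nu_{a-1}\le p$. Let $J_a=\{j:\nu_{a-1}<j<\nu_a\}$.

\emph{Pieces at the cut points.} For $j\in K_a=\{\nu_{a-1}\}\cup\{\nu_a,\ldots,\nu_a+3m\}$ define
\[
w_{a,j}^2=\sum_{\nu_{a-1}\le i\le\nu_a,\ i\ne j}R_i^2,\qquad\text{and let}\qquad\mathcal E=\sum_a\sum_{j\in K_a}R_jw_{a,j}.
\]
Every index lies in at most two of the intervals $[\nu_{a-1},\nu_a]$ and in at most $3m+2$ of the sets $K_a\subset\mathcal B$. By Lemma \ref{lem:size}, $\sum_{a,j}w_{a,j}^2\prec n$ and $\sum_{a,j}R_j^2w_{a,j}^2\prec np$. There are $O_\prec(k)$ pairs $(a,j)$, and $O_\prec(k/x+1)$ of them have $R_j>x$. We apply the Cauchy--Schwarz inequality separately to $R_j\le x$ and $R_j>x$, with $x=p^{1/3}$:
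\[
\mathcal E\prec x\sqrt{kn}+\sqrt{(k/x+1)np}\prec np^{-1/6}+\sqrt{np}\prec n^{1-\epsilon/6}.
\]
By (\ref{lin}), the terms of (\ref{off}) with $i=\nu_{a-1}$ or $j=\nu_a$ add up to $O_\prec(\mathcal E)$. The other terms are the products $F_iF_j$ with $i<j$ in the same $J_a$.

\emph{Pairs with $j-i\ge3m$.} If $j-3m\in J_a$ for some $a$, put $A_j=\sum_{i\in J_a,\,i\le j-3m}\tilde F_i$, and otherwise put $A_j=0$. Whether $j-3m\in J_a$, and in that case the value of $\nu_{a-1}$, is determined by $R_0,\ldots,R_{j-3m}$. So $A_j$ is $\F_{j-2m}$-measurable. The sum $\sum_jA_j\tilde F_j$ contains all pairs under consideration. Its additional terms have $\nu_a\le j<\nu_a+3m$ and add up to $O_\prec(\mathcal E)$. By (\ref{lin}), $A_j^2\prec\sum_{j-2p\le i<j}R_i^2$. Hence (\ref{pred}) with $f_j(y)=A_jy$ and Lemma \ref{lem:size} give
\[
\sum_jA_j\tilde F_j\prec\Big(1+\sum_jA_j^2R_j^2\Big)^{1/2}\prec\sqrt{np}.
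\]

\emph{Pairs with $j-i<3m$.} Among these pairs with $0\le i\le\nu_k$, only $O_\prec(k)$ do not lie in a common $J_a$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:size} with $q=3m$, including them changes the sum by $O_\prec(\sqrt{kn})$. For $1\le r<3m$ we have $E\tilde F_0\tilde F_r=EF_0F_r+O(1/n)$ and $E\tilde F_0^2\tilde F_r^2\le C\log^2n$. Lemma \ref{lem:mart} with $l=4m$ and Lemma \ref{lem:size} show that, uniformly in $r$ and $N\le2n-3m$,
\[
\sum_{i=0}^NF_iF_{i+r}=N\,EF_0F_r+O_\prec(\sqrt n).
\]
Take $N=\nu_k$ and sum over $r$. By (\ref{time}) and (\ref{cov}), the result is $\kappa n/2+o(n)$. This proves (\ref{off}).
\end{proof}

\begin{proposition}\label{pro:crit}
The bootstrap is weakly (strongly) consistent if, in probability (almost surely),
\begin{equation}\label{crit}
\frac1{c_n}\Big(\kappa+\frac1n\sum_jD_j\Big)\to\sigma^2\qquad\text{and}\qquad\frac{\max_jD_j}{nc_n}\to0 .
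\end{equation}
The first of these two conditions is also necessary.
\end{proposition}

\begin{proof}
By passing to subsequences, it is enough to argue for a fixed realization. Sufficiency follows from (\ref{main}) and Lindeberg's theorem. For necessity we use the argument familiar from Efron's bootstrap, compare \cite{gizi}. The variable $T_n^*/\sqrt{c_n}$ is a sum of $k\to\infty$ independent draws from the numbers $z_a=(S_a-\bar S)/\sqrt{kpc_n}$. Let $\varphi_n$ be the characteristic function of one draw. If the sum converges to $N(0,\sigma^2)$, then $k\log\varphi_n(t)\to-\sigma^2t^2/2$ for the continuous logarithm, so the draws form a null array. The normal convergence criterion \cite[Theorem 5.15]{kall} states that $k$ times the probability of a draw exceeding $\delta$ in modulus tends to $0$ for each $\delta>0$, and that $k$ times the truncated variance tends to $\sigma^2$. The first quantity is the integer $\#\{a:|z_a|>\delta\}$, so it vanishes eventually. The second then equals $V_n/c_n$.
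\end{proof}

\section{Proofs of the theorems}

\subsection{Bootstrap for the sample mean}

We repeatedly use that replacing $D_j$ by $F_j^2$ for all $\nu_0\le j\le\nu_k$ changes sums and maxima by at most $C\sum_{j\in\mathcal C}R_j^2$. The finitely many indices $j<\nu_0$ play no role. If $EF_0^2<\infty$, the ergodic theorem and (\ref{time}) give, almost surely and uniformly in $p$,
\begin{equation}\label{erg}
\kappa+\frac1n\sum_{j\le\nu_k}F_j^2\to v(\infty),\qquad\max_jF_j^2=o(n).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
1. Fix $K\ge1$ and let $M=K\sqrt n$. Outside an event of probability $C/K^2$, all $R_j$ are at most $M$. Since $kM=o(n)$, (\ref{cut}) shows that we may replace $D_j$ by $(F_j^M)^2$ in (\ref{crit}). By (\ref{time}), $\nu_k$ lies eventually between the numbers $n/\bar R\pm n^{1-\epsilon/2}$. Chebyshev's inequality for these two deterministic sums, with (\ref{varsq}) and (\ref{lya}), gives
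\[
\frac1{c_n}\Big(\kappa+\frac1n\sum_{j\le\nu_k}(F_j^M)^2\Big)\to\sigma^2\quad\text{in probability}.
\]
Also $Q(\max_j(F_j^M)^2>\delta nc_n)\le CE(F_0^M)^4/(\delta^2nc_n^2)\to0$ for $\delta>0$. As $K$ is arbitrary, (\ref{crit}) holds in probability.

2. For every $K$ and all $p$,
\[
\frac1n\sum_{j\in\mathcal C}R_j^2\le\frac{K^2(k+1)}n+\frac1n\sum_jR_j^2\ind{R_j>K}.
\]
By the ergodic theorem, the left side tends to $0$ almost surely, uniformly in $p$. With (\ref{erg}), this gives (\ref{crit}) uniformly in $p$ on a single event of probability one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By Lemma \ref{lem:clt} and convergence of types, $v(x)\sim2\sigma^2\log x$. Put $y=\min(p,\sqrt n)$ and $\zeta_j=R_j\min(R_j,p)$, so that $D_j\le C\zeta_j$. We claim that for every $0<\delta<\epsilon$, almost surely for large $n$ and all $p$,
\begin{equation}\label{claim}
\max_j\zeta_j\le\delta n\log n\quad\Longrightarrow\quad|V_n-2\sigma^2\log y|\le C\delta\log n,
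\end{equation}
where $C$ does not depend on $\delta$.

Let $M=yn^{-\delta}$. Integrating the third bound of Lemma \ref{lem:size} gives
\[
\sum_{j\in\mathcal C}R_j^2\ind{R_j\le M}\prec kM+M^2\le2n^{1-\delta}.
\]
By Lemma \ref{lem:mart}, the partial sums of $(F_j^M)^2$ deviate from their means by $O_\prec(M\sqrt n)$, and $M\sqrt n\le n^{1-\delta}$. With (\ref{time}) we conclude that
\[
\kappa+\frac1n\sum_jD_j\ind{R_j\le M}=v(M)+o(1)=2\sigma^2\log y+O(\delta\log n).
\]
For the longer excursions, round $n$ and $p$ up to powers of two. This changes $y$ and $\zeta_j$ by at most a factor $2$. So it suffices to show that, almost surely for all large powers of two $n$ and all powers of two $p$,
\begin{equation}\label{long}
\sum_j\zeta_j\ind{R_j>M/2,\ \zeta_j\le B}\le C\delta n\log n,\qquad\text{where }B=2\delta n\log n .
\end{equation}
We use part 1 of Lemma \ref{lem:exp} twice, together with (\ref{psi}) and (\ref{mom}). The terms with $R_j\le y$ are bounded by $n$, and their conditional means add up to at most $\lambda=C\delta n\log n$. Their sum exceeds $e^2\lambda$ with probability at most $n^{-c\delta}$. The conditional means of the terms with $R_j>y$ add up to at most
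\[
Cn\left(pER\ind{R>p}+ER^2\ind{\sqrt n<R\le\sqrt B}\right)\le Cn\log\log n .
\]
Their sum exceeds $3B$ with probability $O((\log\log n/\log n)^3)$. For $n=2^l$ there are $O(l)$ values of $p$, so both bounds are summable. This proves (\ref{long}), and (\ref{claim}) follows from Proposition \ref{pro:main}.

1. We have $\zeta_j\le R_j^2$ for all $p$, and $Q(\max_jR_j^2>\delta n\log n)\to0$. By (\ref{claim}) and (\ref{main}), uniformly in $p$ and in probability,
\[
V_n/(2\sigma^2\log y)\to1,\qquad\max_a|S_a-\bar S|/\sqrt{kpV_n}\to0 .
\]
The Berry--Esseen inequality gives the assertion.

2. Let $q(n)$ be monotone and of the same order as $p(n)^2/n$, and put $q_l=q(2^l)$. Then (\ref{ser}) is equivalent to $\sum_lq_l/l^2<\infty$.

Assume (\ref{low}) and (\ref{ser}). For $2^{l-1}<n\le2^l$ we have $p(n)^2\le p_l^2:=C2^l(q_{l-1}+q_l)$, and
\[
Q\Big(p_l\max_{j\le2^{l+1}}R_j>\delta2^ll\Big)\le C\,\frac{q_{l-1}+q_l}{\delta^2l^2}.
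\]
Thus $\max_j\zeta_j=o(n\log n)$ almost surely. By (\ref{claim}) and (\ref{low}), (\ref{crit}) holds almost surely.

Condition (\ref{low}) is necessary by part 1. Suppose that (\ref{ser}) fails. Then $q_l$ must be nondecreasing. We replace it by $\min(q_l,l)$. This preserves the divergence, since for every $l$ with $q_l\ge l$ the terms from $l$ to $2l$ contribute at least $1/4$. By monotonicity,
\begin{equation}\label{div}
\sum_s2^{-s}q_{2^s}=\infty .
\end{equation}
For constants $A,K\ge1$ and $2^s\le l<2^{s+1}$, put
\[
z_l=A\,2^{l/2}\,2^s/\sqrt{q_{2^s}},\qquad\omega_l=Q(|F_0|>z_l,\ R_0\le Kz_l).
\]
Distinguishing $|F_0|\le z_l$ from $|F_0|>z_l$, we find
\[
v(Kz_l)-v(Kz_l/\sqrt2)\le CK^{-2}+CK^2z_l^2\omega_l .
\]
The sum of the left sides over $2^s\le l<2^{s+1}$ telescopes. As $\log z_l=\frac l2\log2+O(s)$, it is asymptotic to $2^s\sigma^2\log2$. So we can fix $K$, independently of $A$, such that for large $s$
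\begin{equation}\label{ave}
\sum_{2^s\le l<2^{s+1}}z_l^2\omega_l\ge c2^s .
\end{equation}
For $2^{l-2}<j\bar R\le2^{l-1}$ let $\Omega_j=\{|F_j|>z_l,\ R_j\le Kz_l\}\subset\{R_j>z_l/C\}$. Since $2^l/z_l^2=q_{2^s}/(A^24^s)$ depends only on $s$, lines (\ref{div}) and (\ref{ave}) verify the assumptions of Lemma \ref{lem:pz}. With positive probability, infinitely many $\Omega_j$ occur.

For such a $j$ take $n=2^l$. By (\ref{time}), the excursion eventually lies inside the $k$ blocks, and it has at most $R_j/p+2$ pieces. By the Cauchy--Schwarz inequality,
\[
D_j\ge\frac{z_l^2}{Kz_l/p+2}\ge\min\left(\frac{z_lp}{2K},\frac{z_l^2}4\right)\ge cA\,n\log n,
\]
with $c$ independent of $A$. For large $A$, this contradicts the necessary condition in (\ref{crit}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
By Lemma \ref{lem:clt}, $EF_0^2<\infty$ and $\sigma^2=v(\infty)$. Let $\hat F_j$ be the largest modulus of a sum over an initial segment of excursion $j$. We first show that, for some $K$ and all large $z$,
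\begin{equation}\label{hat}
Q(\hat F_0>z,\ R_0\le Kz)\ge cz^{-2}.
\end{equation}
For this step we return to $P$. The sum $X_1+\ldots+X_n$ is made up of a segment of excursion $0$, complete excursions of total length at most $n$, and an initial segment of one more excursion. All indices are at most $n$. Let $M=n^{3/4}$. The squared lengths of the complete excursions with $R_j\le M$ add up to at most $Mn$, and $n|EF_0^M|\le Cn^{1/4}$. By Lemma \ref{lem:mart}, these excursions contribute $o(n)$ outside an event of negligible $Q$-probability. Its $P$-probability is also negligible, because $ER_0^{3/2}<\infty$. By (\ref{psi}), the $P$-probability that three of $R_1,\ldots,R_n$ exceed $M$ is $O(n^{-3/2})$. Hence (\ref{bal}) implies that, for some $c_1>0$,
\[
\frac{c_1}n\le P\Big(\max_{0\le j\le n}\hat F_j>c_1n\Big)\le\sum_{j=0}^nER_0\ind{\hat F_j>c_1n}\le2Ln\,Q(\hat F_0>c_1n)+\frac C{Ln}.
\]
In the last step, $L\ge1$ is arbitrary. We split at $R_0=Ln$ for $j=0$ and at $R_0=L$ for $j\ge1$, and used $\hat F_j\le CR_j$, (\ref{psi}) and (\ref{mom}). A large $L$ gives $Q(\hat F_0>z)\ge cz^{-2}$, and the tail bound for $R_0$ then gives (\ref{hat}).

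1. Sufficiency is part of Theorem \ref{th1}. Suppose that $p\le C\sqrt n$ along a subsequence. Let $A$ be twice a bound for $|\xi_{j,i}|$, and for $n/4<j\bar R\le n/2$ let
\[
\Omega_j=\{\hat F_j>Ap,\ R_j\le KAp\}.
\]
On $\Omega_j$, the maximizing initial segment consists of at most $KA+2$ whole pieces and a remainder of modulus at most $Ap/2$. So $D_j\ge cp^2$. By (\ref{hat}) and Lemma \ref{lem:pz}, at least $cn/p^2$ of these events occur with probability bounded away from $0$. They then contribute at least some $c_2>0$ to $\frac1n\sum_jD_j$.

Now fix $M$ with $v(M)>\sigma^2-c_2/2$. By the ergodic theorem, the excursions with $R_j\le M$ contribute a further $v(M)-\kappa+o(1)$. So the necessary condition in (\ref{crit}) fails.

2. Let $0<\eta<\beta-\frac12$. Almost surely $\max_jR_j\le n^{1/2+\eta}$ for large $n$. For $2^l<n\le2^{l+1}$, the set $\mathcal C$ is contained in the one belonging to $n=2^{l+1}$. For that $n$ and $M=n^{1/2+\eta}$, the bound (\ref{cut}) is $O(n^{3/2-\beta+\eta})$. Markov's inequality and the Borel--Cantelli lemma yield
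\begin{equation}\label{dyacut}
\sum_{j\in\mathcal C}R_j^2=o(n)\quad\text{a.s.}
\end{equation}
With (\ref{erg}), this gives (\ref{crit}) almost surely. Note that (\ref{bal}) was not used here, and that (\ref{dyacut}) holds for every intermittent process.

3. By part 1 we may assume $\beta>\frac12$. Let $A$ be large. By (\ref{hat}) and Lemma \ref{lem:pz}, with positive probability there are infinitely many $j$ with $\hat F_j>A\sqrt j$ and $R_j\le KA\sqrt j$. For such a $j$, let the maximizing segment end at time $u+s$, so that $s\sim j\bar R$.

We choose a sample size that puts a cut point close to this time. Let $a=\lfloor s/p(2s)\rfloor$ and $p=\lceil s/a\rceil$. Then $p(2s)\le p\le2p(2s)+1$. As $\lfloor n^\beta\rfloor$ takes all positive integer values, $p=p(n)$ for some $2s\le n\le Cs$. Furthermore $0\le ap-s<a=o(\sqrt j)$ and $R_j=o(p)$. So the piece of excursion $j$ in block $a$ differs from the maximizing segment by $o(\sqrt j)$ terms. It follows that $D_j\ge A^2j/4\ge cA^2n$ for large $j$, with $c$ independent of $A$. This contradicts the necessary condition in (\ref{crit}).
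\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
If $EF_0^2<\infty$, part 2 of the preceding proof and (\ref{main}) show that the unmodified bootstrap is strongly consistent and that eventually no block is clipped.

Let $c_n=v(\sqrt n)\to\infty$. Since $|y_a|\le\sqrt n=o(\sqrt{nc_n})$, Lindeberg's theorem reduces the claim to $\sum_a(y_a-\bar y)^2\sim nc_n$ almost surely. We have $\sum_aS_a^2\prec n$, $k\bar S^2\prec p$ and
\[
|k\bar y|\le n^{-1/2}\sum_a(S_a-\bar S)^2\prec\sqrt n .
\]
As clipping is a contraction, it follows that $\sum_a(y_a-\bar y)^2=\sum_a\min(S_a^2,n)+o(n)$. Only $O_\prec(1)$ blocks have $|S_a|>\sqrt n/2$, so (\ref{dom}) gives
\[
\sum_a(S_a^2-n)^+=\sum_{j,a}(F_{j,a}^2-n)^++o(n).
\]
Subtracting this from $\sum_aS_a^2=\kappa n+\sum_{j,a}F_{j,a}^2+o(n)$ and using (\ref{dyacut}), we obtain
\[
\sum_a(y_a-\bar y)^2=\sum_{j\le\nu_k}\min(F_j^2,n)+O(n).
\]
By (\ref{mom}), $E\min(F_0^2,n)=\bar Rc_n+O(1)$. It therefore suffices to show that the increasing sequence $\Sigma_n=\sum_{j\le n/\bar R}\min(F_j^2,n)$ satisfies $\Sigma_n/E\Sigma_n\to1$ almost surely along $n=\lfloor b^l\rfloor$, for every $b>1$. Indeed, (\ref{time}), monotonicity and $b\downarrow1$ then give the claim for all $n$.

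Let $L(t)=E[tF_0^2/(t+F_0^2)]$. Up to constant factors, $L(t)$ equals $E\min(F_0^2,t)$ and $t^2L'(t)$ equals $E\min(F_0^4,t^2)$. By (\ref{varsq}),
\[
\frac{\Var\Sigma_n}{(E\Sigma_n)^2}\le C\,\frac{nL'(n)}{L(n)^2}+C\,\frac{\log^4n}n .
\]
This is summable along $\lfloor b^l\rfloor$, because $L'/L^2$ is decreasing and integrable on $[1,\infty)$. Chebyshev's inequality and the Borel--Cantelli lemma complete the proof.
\end{proof}

\subsection{Bootstrap for $U$-Statistics}

\begin{proof}[Proof of Theorem \ref{th5}]
The first assertion is contained in Lemma \ref{lem:u}. Together with Lemma \ref{lem:size}, that lemma also gives $U_n(h_2)\prec1/n$.

Let $H_{ab}=\sum_{i\in B_a}\sum_{j\in B_b}h_2(X_i,X_j)$ and $w_a=w(u+B_a)$. Then $\sum_aw_a^2\le\sum_jR_j^2\prec n$, and by Lemma \ref{lem:u}
\[
H_{ab}\prec w_aw_b,\qquad\sum_bH_{ab}\prec w_a\sqrt n,\qquad\sum_{a,b}H_{ab}\prec n .
\]
As $h_2$ is bounded,
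\[
kp(kp-1)U_n^*(h_2)=\sum_iH_{a_i^*a_i^*}+\sum_{i\ne j}H_{a_i^*a_j^*}+O(n).
\]
The first sum has conditional $L^1$ norm at most $\sum_a|H_{aa}|\prec n$. In the square of the second sum, two pairs of indices have zero, one or two elements in common. Hence
\[
E^*\Big(\sum_{i\ne j}H_{a_i^*a_j^*}\Big)^2\le\Big(\sum_{a,b}H_{ab}\Big)^2+4\sum_a\Big(\sum_bH_{ab}\Big)^2+2\sum_{a,b}H_{ab}^2\prec n^2 .
\]
Thus $E^*|U_n^*(h_2)|\prec1/n$. By Hoeffding's decomposition, the two statistics in the theorem differ from those for the mean of $(2h_1(X_i))$ by $O_\prec(n^{-1/2})$, the second one in conditional $L^1$ norm. This holds almost surely and uniformly in $p$. So (\ref{clt}) and all positive and negative statements of Theorems \ref{th1} to \ref{th3} carry over.

Finally, up to a term that does not depend on $a$,
\[
\hat S_a=\sum_{i\in B_a}2h_1(X_i)+\frac2{kp}\sum_bH_{ab},
\]
and the squares of the last terms add up to $O_\prec(1)$. Centering and clipping are contractions in $\R^k$. So the clipped statistics built from $\hat S_a$ and from $\sum_{i\in B_a}2h_1(X_i)$ differ by a centered variable with conditional variance $O_\prec(1/n)$, and Theorem \ref{th4} applies.
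\end{proof}

\begin{thebibliography}{99}
\bibitem{free}Freedman, D. (1973), `Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product', {\slshape Ann. Probab.} {\bfseries 1} 910--925.
\end{thebibliography}

\end{document}
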